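# Conditional independence and sparse graphs in skew-elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when conditional independence is possible for an elliptical density multiplied by an arbitrary measurable skewing function. If two variables are independent given the others, the density generator is Gaussian or belongs to one of two explicit families. These exceptions occur in every dimension $p\ge3$, but only with discontinuous skewing functions. For a Gaussian base and a continuous skewing function, the graph is the union of the Gaussian graph and a family of pairwise intersecting cliques, and every such family occurs. If the distribution is Markov on a graph of maximum degree $d$ and $p>d^2+1$, then the base is Gaussian and the skewing function involves at most $d^2+1$ variables. The order $d^2$ is sharp. For a Gaussian base with bounded condition number, this bound is stable in total variation, with constants free of the dimension. Finally, for real-analytic skewing functions, an exhaustive nodewise search controls false edges in finite samples without knowledge of the location, scale, generator or skewing function. It detects every edge whose signal, measured by a Kolmogorov-type distance, exceeds a multiple of $\{d\log(p)/n\}^{1/2}$.

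**Keywords** – graphical model, Markov random field, skew-symmetric distribution, stability, neighborhood regression

## 1 | INTRODUCTION

An undirected graphical model records which components of a random vector $Y=(Y_1,\dots,Y_p)^\top$ interact directly. Its graph $\mathcal G$ has vertex set $V=\{1,\dots,p\}$, and the edge set $E$ omits $(j,k)$ exactly when $Y_j$ and $Y_k$ are independent given the other variables (Lauritzen, 1996). For Gaussian data, the missing edges are the zeros of the precision matrix. Similar descriptions are available for Gaussian copulas (Liu et al., 2009) and for exponential family models (Yang et al., 2018). Elliptical distributions behave differently, since only their Gaussian members can have a missing edge (Baba et al., 2004; Rossell and Zwiernik, 2021).

A standard way to model asymmetric data is to multiply a symmetric density by a skewing function (Azzalini and Capitanio, 2003; Wang et al., 2004). The generalized skew-elliptical (GSE) distributions of Genton and Loperfido (2005) have density

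$$f(y)=2\,g(x^\top\Omega x)\,\pi(x),\qquad x=y-\xi,\qquad 0\le\pi\le1,\qquad \pi(x)+\pi(-x)=1. \tag{1}$$

Here $\xi$ is a location, $\Omega=(\omega_{jk})$ is positive definite, and the *generator* $g$ makes the *base* $g(x^\top\Omega x)$ a probability density. The class contains the skew normal and skew-$t$ distributions, as well as the flexible models with elliptical base of Ma and Genton (2004). We call the variables on which $\pi$ depends the *skewing variables*.

The graph of (1) has been described for a Gaussian base and $\pi(x)=G(\alpha^\top x)$. In that case $(j,k)$ is a missing edge exactly when $\omega_{jk}=0$ and $\alpha_j\alpha_k=0$, so the skewing variables form a clique. Azzalini and Capitanio (1999) obtained this criterion for the skew normal distribution, and Capitanio et al. (2003) for its extended version. Nghiem et al. (2022) allowed a general symmetric distribution function $G$, and estimated the graph by nodewise regression when the location and scale are known and $p^5/n\to0$. They closed by pointing to general skew-symmetric distributions as the next class to study. They also stated, without proof, that a non-Gaussian elliptical base admits no conditional independence. The result for elliptical distributions does not settle this claim. The base is a mixture of the skewed law and its reflection, and mixtures do not inherit conditional independence.

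This leaves two questions. Can skewing create a conditional independence that the base lacks? Can a richer skewing function break up the clique, so that a sparse graph carries many skewing variables?

In this paper, we answer both questions for the whole class (1). Skewing can create conditional independence for exactly two families of non-Gaussian generators, and never when $\pi$ is continuous. The clique can be broken up, but a law that is Markov on a large graph of maximum degree $d$ has at most $d^2+1$ skewing variables. For a well-conditioned Gaussian base, this obstruction persists when the Markov property holds only approximately. The same rigidity makes conditional independence testable when $\pi$ is analytic, although no useful test exists for general continuous distributions (Shah and Peters, 2020). We are not aware of earlier results of this kind for general $g$ and $\pi$.

Several ideas come from elsewhere. Lemma 1 is a quantitative form of a classical fact about collapsing a table over a binary variable (Birch, 1963). The Fourier argument for Theorem 1 resembles identifiability arguments for mixtures of symmetric laws (Hunter et al., 2007). Theorems 3 and 4 are in the spirit of results showing that certain Boolean functions depend on few coordinates (Nisan and Szegedy, 1994; Friedgut et al., 2002). The proof of Theorem 4 uses reverse hypercontractivity in the manner of Mossel et al. (2006).

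Section 2 characterizes conditional independence and the possible graphs. Section 3 treats sparse graphs, both exactly and approximately. Section 4 turns to estimation, and Section 5 concludes. Proofs are collected in the Appendix.

We use the following notation. The functions $g$ and $\pi$ are only assumed Borel unless stated otherwise, and $p\ge2$. For $A\subseteq V$, we write $x_A$ and $x_{-A}$ for the coordinates inside and outside $A$. The set $J$ of skewing variables consists of those $j$ for which $\pi$ is not almost everywhere a function of $x_{-j}$. The base is *Gaussian* if $g(t)=ae^{-\lambda t}$ almost everywhere. We then rescale $\Omega$ so that the base is $\gamma=N_p(0,\Omega^{-1})$. The letter $C$ denotes absolute constants whose value may change.

## 2 | THE GENERALIZED SKEW-ELLIPTICAL DISTRIBUTION

We call a generator *exceptional* if it agrees almost everywhere with one of

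$$\begin{aligned} g(t)&=ae^{-\lambda t}+be^{-\mu t}, && 0<\lambda<\mu,\quad a>0,\quad b\neq0,\quad a+b\ge0,\\ g(t)&=(a+bt)e^{-\lambda t}, && \lambda>0,\quad a\ge0,\quad b>0. \end{aligned}\tag{2}$$

The first family contains the contaminated normal distributions, and the second contains a Kotz-type distribution. Our first theorem describes the consequences of a single missing edge.

**Theorem 1** *Let $Y$ have density (1), and let $j\ne k$.*

**(a)** *If $(j,k)\notin E$, then $\omega_{jk}=0$ and the generator is Gaussian or exceptional.*

**(b)** *If $(j,k)\notin E$, and either $\pi$ is continuous or $p=2$, then the base is Gaussian.*

**(c)** *If $p\ge3$, $\omega_{jk}=0$ and $g$ is exceptional, there is a skewing function for which $(j,k)\notin E$.*

**(d)** *For a Gaussian base, $(j,k)\notin E$ if and only if $\omega_{jk}=0$ and, for almost every $x_{-jk}$, the map $(x_j,x_k)\mapsto\pi(x)$ is almost everywhere a function of just one of its two arguments. For continuous $\pi$, both occurrences of "almost" can be dropped.*

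Part (b) proves the claim of Nghiem et al. (2022), because a distribution function with $G(t)+G(-t)=1$ for all $t$ is continuous. Part (c) shows that the claim does not extend to all of (1). For an example, take the $N_3(0,I)$ density on $\{x_3>0\}$ and the $N_3(0,4I)$ density on $\{x_3<0\}$. The base is contaminated normal, yet the first two variables are independent given the third.

For continuous skewing functions, the conclusion extends to every conditioning set.

**Corollary 1** *If $\pi$ is continuous and the base is not Gaussian, then $Y_j$ and $Y_k$ are dependent given $Y_A$, for all $j\ne k$ and all $A\subseteq V\setminus\{j,k\}$.*

In part (d) of Theorem 1, the argument on which $\pi$ depends may change with $x_{-jk}$. The next theorem determines which graphs this freedom produces.

**Theorem 2** *Let the base be Gaussian and let $\pi$ be continuous.*

**(a)** *There is a family $\mathcal F$ of nonempty, pairwise intersecting subsets of $V$, with union $J$, such that*

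$$(j,k)\in E\iff \omega_{jk}\ne0\ \text{ or }\ \{j,k\}\subseteq S\text{ for some }S\in\mathcal F. \tag{3}$$

**(b)** *For every $\Omega$ and every family $\mathcal F$ of nonempty, pairwise intersecting subsets of $V$, there is a positive $C^\infty$ skewing function for which $J=\bigcup_{S\in\mathcal F}S$ and (3) holds.*

**(c)** *If $\pi$ is real-analytic, then $(j,k)\in E$ if and only if $\omega_{jk}\neq0$ or $\{j,k\}\subseteq J$.*

**(d)** *If $\mathcal G$ has maximum degree $d$, then $|J|\le(d+2)^2/4$. For every even $d\ge2$, there are examples with $|J|=(d+2)(d+4)/8$.*

By part (c), the clique in the known criterion is not caused by the linear form $\alpha^\top x$. It appears for every analytic skewing function, including the normal distribution function evaluated at any odd polynomial.

## 3 | SPARSE GRAPHS

Let $\mathcal H$ be a graph on $V$. For $A\subseteq V$, let $\partial A$ be the set of vertices outside $A$ with a neighbor in $A$, and put $\bar A=A\cup\partial A$. A law is *Markov on* $\mathcal H$ if, for every $A$, the vectors $Y_A$ and $Y_{-\bar A}$ are independent given $Y_{\partial A}$. A law whose density is positive almost everywhere is Markov on its own graph $\mathcal G$ (Lauritzen, 1996, Chapter 3).

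### 3.1 | Exact sparsity

On a large sparse graph the exceptional generators disappear, and no continuity is needed to bound the number of skewing variables.

**Theorem 3** *Suppose that the law (1) is Markov on a graph of maximum degree at most $d$, and that $p>d^2+1$. Then the base is Gaussian and $|J|\le d^2+1$.*

Thus all but at most $d^2+1$ of the full conditional distributions are normal linear regressions with constant variance, however large $p$ is. Theorem 2(d) shows that the order $d^2$ cannot be reduced.

### 3.2 | Approximate sparsity

One might hope to escape Theorem 3 by spreading a little skewness over many variables and accepting a small error in the Markov property. For a well-conditioned Gaussian base, this is not possible.

**Theorem 4** *Let $P$ have density (1) with a Gaussian base, and put $\kappa=\lambda_{\max}(\Omega)/\lambda_{\min}(\Omega)$. Suppose that $d_{\rm TV}(P,R)\le\varepsilon\le1$, where $R$ is any law that is Markov on a graph of maximum degree at most $d$. Then there is a set $K\subseteq V$ with $|K|\le d^2+1$ such that*

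$$d_{\rm TV}(P,P_K)\le C\,(d+1)\,\kappa^{1/2}\,\varepsilon^{1/\{36(\kappa+2)\}}.$$

*Here $P_K$ is obtained from $P$ by replacing $\pi$ with the skewing function $\pi_K(x)=\mathbb E_\gamma\{\pi(X)\mid X_K=x_K\}$.*

The bound does not involve $p$, and it requires no smoothness of $\pi$ or $R$. As an illustration, take $\Omega=I$ and $\pi(x)=\Phi(p^{-1/2}\sum_jx_j)$. Every mixed second derivative of $\log f$ is at most $1/p$ in absolute value. However, $\mathbb E_\gamma|\pi-\pi_K|\to1/4$ as $p\to\infty$, uniformly over sets $K$ of bounded size. Hence this skew normal law stays a fixed distance away from all Markov random fields of degree at most $d$.

Some dependence on $\kappa$ is necessary. Let $Z_1,\dots,Z_m$ be a standard Gaussian autoregression of order one, and let $X_1,\dots,X_m$ be standard normal, independent of each other and of $Z$. Split the range of $|Z_1|$ into equally likely intervals $I_1,\dots,I_m$, and set $\pi=1/2+\operatorname{sign}(x_i)/4$ when $|z_1|\in I_i$. Skewing each $X_i$ in the same way when $|Z_i|\in I_i$ instead gives a Markov law on a tree of degree three. The distance between the two laws tends to zero as the autocorrelation tends to one, while $\mathbb E_\gamma|\pi-\pi_K|\ge(1-|K|/m)/4$.

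## 4 | NODEWISE REGRESSION FOR GRAPHICAL MODEL ESTIMATION

Suppose that we observe $n$ independent draws from a law $P$ with density (1), where $\xi$, $\Omega$, $g$ and $\pi$ are all unknown. Let $P_n$ be the empirical distribution. We impose one condition.

**Condition 1** *$P$ is Markov on its graph $\mathcal G$, whose maximum degree is at most a known integer $d\ge1$.*

Let $H_{jk}$ be the hypothesis that $Y_j$ given $Y_{-j}$ follows a normal linear regression with constant variance and a zero coefficient on $Y_k$. For analytic $\pi$, Section 2 reduces conditional independence to the union of $H_{jk}$ and $H_{kj}$. We therefore measure the fit of these two regressions, using a minimum-distance version of the conditional Kolmogorov statistic of Andrews (1997).

*Step 1: Nodewise fit.* Let $\mathcal B_j$ consist of the sets $\{y:y_l\le b_l\text{ for all }l\in L\}$ with $L\subseteq V\setminus\{j\}$ and $0\le|L|\le2d$. For a law $M$, define

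$$T_{jk}(M)=\inf_e\ \sup_{t\in\mathbb R,\,B\in\mathcal B_j}\big|M(\{e\le t\}\cap B)-\Phi(t)M(B)\big|.$$

The infimum is over residuals $e(y)=(y_j-\beta_0-\beta^\top y_{-jk})/\sigma$, where $\sigma>0$ and $\beta$ has at most $d$ nonzero entries. Compute $\hat o_{jk}=\min\{T_{jk}(P_n),T_{kj}(P_n)\}$, and write $o_{jk}$ for the same quantity under $P$.

*Step 2: Neighborhood selection.* For an error probability $\zeta\in(0,1)$, set

$$\hat E=\{(j,k):\hat o_{jk}>t_n\},\qquad t_n=C_0\left\{\frac{d\log p+\log(1/\zeta)}{n}\right\}^{1/2}.$$

**Theorem 5** *Assume Condition 1, let $C_0$ be a sufficiently large absolute constant, and put $E^+=\{(j,k):o_{jk}>0\}$.*

**(a)** *With probability at least $1-\zeta$, we have $\{(j,k):o_{jk}>2t_n\}\subseteq\hat E\subseteq E^+$.*

**(b)** *If $\pi$ is real-analytic, then $E^+=E$.*

**(c)** *For measurable $\pi$ and $p>d^2+1$, we have $E\subseteq E^+$. Every pair in $E^+\setminus E$ lies inside $J$, which has at most $d^2+1$ elements.*

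For analytic $\pi$, the graph is therefore recovered exactly, with probability at least $1-\zeta$, once $\min_{(j,k)\in E}o_{jk}>2t_n$. This allows $p$ to be much larger than $n$.

Moreover, Condition 1 always holds with $d=p-1$ when $\pi$ is analytic. Indeed, by Theorem 1(b), either the graph is complete or the density is positive almost everywhere. We thus obtain a test of conditional independence with finite-sample level over this infinite-dimensional class, and the test is consistent against every alternative in the class. Analyticity cannot be weakened to infinite differentiability.

**Proposition 6** *Let $p=3$ and let the base be $N_3(0,I)$. Suppose that a test of $(1,2)\notin E$ based on $n$ observations has level $\zeta$ over all $C^\infty$ skewing functions. Then its power against $\pi^*(x)=1/2+(\tanh x_1+\tanh x_2)/8$ is at most $\zeta$.*

## 5 | CONCLUDING REMARKS

Enlarging the generator or the skewing function in (1) does not produce large sparse graphical models with many non-Gaussian conditionals. Marginal skewness can spread through correlation, but on a graph of bounded degree it originates in a bounded set of variables. Models with many separate sources of skewness need a different construction, such as the closed skew normal models of Zareifard et al. (2016).

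Three questions remain. Theorem 4 is proved only for a Gaussian base, and its exponent has not been optimized. The best constant multiplying $d^2$ in Theorems 2 and 3 is unknown. Finally, the procedure of Section 4 searches over subsets of variables, so it shows what is statistically possible but is not practical for large $d$.

## 6 | APPENDIX: PROOFS

Throughout, we take $\xi=0$. For measures, $\|\cdot\|$ denotes the total variation norm, so that $\|P-R\|=2d_{\rm TV}(P,R)$.

### 6.1 | Three lemmas

**Lemma 1** *Let $h(u,v)$ take values in $[0,1]$ on a product of two probability spaces, and let $\mathbb E_1$ and $\mathbb E_2$ average over $u$ and $v$ respectively. Suppose that $\|h-q_1\|_1+\|1-h-q_2\|_1\le\eta$, where each $q_i$ is a function of $u$ times a function of $v$. Then*

$$\min\{\|h-\mathbb E_1h\|_1,\ \|h-\mathbb E_2h\|_1\}\le11\eta^{1/2}.$$

*Proof.* We may assume $\eta\le1$. Draw $u_0,u_1,v_0,v_1$ independently and put $h_{ab}=h(u_a,v_b)$. Let $D_1=h_{00}h_{11}-h_{01}h_{10}$, and let $D_2$ be the same determinant for $1-h$. The corresponding determinants for $q_1$ and $q_2$ vanish. Each product has independent factors and $\|q_i\|_1\le2$, so $\mathbb E|D_1|+\mathbb E|D_2|\le6\eta$.

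With $\Delta=h_{00}+h_{11}-h_{01}-h_{10}$, direct expansion gives

$$\Delta=D_1-D_2,\qquad (h_{10}-h_{00})(h_{01}-h_{00})=h_{00}\Delta-D_1.$$

Write $h=\mathbb Eh+h_1(u)+h_2(v)+w(u,v)$, where $h_1=\mathbb E_2h-\mathbb Eh$ and $h_2=\mathbb E_1h-\mathbb Eh$. Then $h-\mathbb E_ih=h_i+w$. Averaging the two identities over $u_1$ and $v_1$ yields

$$\|w\|_1\le6\eta,\qquad \|(h_1+w)(h_2+w)\|_1\le12\eta.$$

Since $|h_1|\le1$ and $|h_2+w|\le1$, we get $\|h_1\|_1\|h_2\|_1=\|h_1h_2\|_1\le24\eta$. The required minimum is therefore at most $(24\eta)^{1/2}+6\eta\le11\eta^{1/2}$. ∎

**Lemma 2** *Let $\mu$ be a nonsingular Gaussian law of a pair of vectors $(U,W)$, and let $\nu$ be the product of its two margins. Suppose that $\|\mu-\mu_1-\mu_2\|\le\eta$, where $\mu_1$ and $\mu_2$ are finite, absolutely continuous product measures. Then $\|\mu-\nu\|\le C\eta^{1/9}$.*

*Proof.* Assume $\eta\le1$, and pass to canonical coordinates. Let $\rho=(\rho_i)$ be the canonical correlations and put $r^2=\sum_i\rho_i^2$. By Mehler's formula,

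$$\ell_\rho:=d\mu/d\nu=\sum_{\mathbf a}\rho^{\mathbf a}H_{\mathbf a}(u)H_{\mathbf a}(w),$$

where the $H_{\mathbf a}$ are the orthonormal Hermite polynomials.

Suppose first that $r\le1/4$. Then $\|\ell_\rho-1\|_2^2=\prod_i(1-\rho_i^2)^{-1}-1\le2r^2$. Nelson's inequality states that multiplying the Hermite component of each degree $m$ by $3^{-m/2}$ is a contraction from $L^2$ to $L^4$ (Janson, 1997, Chapter 5). Hence

$$\|\ell_\rho\|_4\le\|\ell_{3\rho}\|_2\le(1-9r^2)^{-1/2}\le2.$$

Let $D$ be the determinant of the $3\times3$ matrix $\{\ell_\rho(u_a,w_b)\}$, with all six arguments drawn independently from the margins. Each of its six terms is a product of independent factors, so $\|D\|_4\le48$. The density of $\mu_1+\mu_2$ with respect to $\nu$ has $L^1$ norm at most 2, and its corresponding determinant vanishes. Replacing one factor at a time gives $\|D\|_1\le6(1+2+4)\eta=42\eta$.

By the Cauchy–Binet formula and orthonormality,

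$$\|D\|_2^2=36\sum\rho^{2(\mathbf a+\mathbf b+\mathbf c)},$$

where the sum is over unordered triples of distinct multi-indices. The triples with degrees 0, 1 and 2 contribute at least $36r^2(r^4/2)=18r^6$. Hölder's inequality $\|D\|_2\le\|D\|_1^{1/3}\|D\|_4^{2/3}$ now gives $r\le C\eta^{1/9}$, which proves the claim in this case.

If $r>1/4$, replace $U$ by $tU+(1-t^2)^{1/2}N$, where $t=1/(4r)$ and $N$ is independent standard normal noise. This operation preserves product measures and does not increase total variation. The first case gives $1/4\le C\eta^{1/9}$, and the claim follows from $\|\mu-\nu\|\le2$. ∎

The last lemma collects two known Gaussian facts. For part (b), compare Amit (1996).

**Lemma 3** *Let $X$ be Gaussian, with a precision matrix $\Omega$ of condition number at most $\kappa$.*

**(a)** *If events $F_1$ and $F_2$ depend on disjoint sets of coordinates, then $\Pr(F_1\cap F_2)\ge\{\Pr(F_1)\Pr(F_2)\}^{(\kappa+1)/2}$.*

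**(b)** *If $A_1,\dots,A_m$ partition the coordinates, then $\operatorname{Var}h(X)\le\kappa\sum_i\mathbb E\operatorname{Var}\{h(X)\mid X_{-A_i}\}$ for every square-integrable $h$.*

*Proof.* (a) By Wielandt's inequality (Horn and Johnson, 2013), the canonical correlations between disjoint blocks are at most $\rho=(\kappa-1)/(\kappa+1)$. For Gaussian vectors $U,W$ with such correlations, reverse hypercontractivity states that $\mathbb E\{h_1(U)h_2(W)\}\ge\|h_1\|_{1-\rho}\|h_2\|_{1-\rho}$ for all $h_1,h_2\ge0$ (Borell, 1982; Mossel et al., 2006). Apply this to indicators.

(b) Center $X$ and write $X=\Omega^{-1/2}N$. Conditioning on $X_{-A_i}$ is the same as conditioning on $(I-\Pi_i)N$, where $\Pi_i$ is the orthogonal projection onto $\Omega^{1/2}\mathbb R^{A_i}$. We have

$$\sum_i\Pi_i=\Omega^{1/2}\operatorname{diag}(\Omega_{A_iA_i}^{-1})\,\Omega^{1/2}\succeq\kappa^{-1}I.$$

On the Hermite component of degree $s\ge1$, this conditional expectation acts as $(I-\Pi_i)^{\otimes s}$ (Janson, 1997, Chapter 4). Moreover, $I-(I-\Pi_i)^{\otimes s}\succeq\Pi_i\otimes I^{\otimes(s-1)}$. Summing the associated quadratic forms over $i$ and $s$ proves the claim. ∎

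### 6.2 | Proof of Theorem 1

Take $(j,k)=(1,2)$ and $z=x_{-12}$. Completing the square gives

$$x^\top\Omega x=u^2+2\rho uv+v^2+c(z),\qquad \rho=\omega_{12}/(\omega_{11}\omega_{22})^{1/2}.$$

Here $u=\omega_{11}^{1/2}\{x_1-l_1(z)\}$ and $v=\omega_{22}^{1/2}\{x_2-l_2(z)\}$ for linear forms $l_1,l_2$. The quadratic form $c$ is positive definite, and $c=0$ when $p=2$.

If $(1,2)\notin E$, then $f=m(z)q_1(u\mid z)q_2(v\mid z)$ almost everywhere, for some $m\ge0$ and conditional densities $q_1,q_2$. Adding $f(x)$ and $f(-x)$, we obtain almost everywhere

$$\begin{aligned}2g\{u^2+2\rho uv+v^2+c(z)\}={}&m(z)q_1(u\mid z)q_2(v\mid z)\\&+m(-z)q_1(-u\mid -z)q_2(-v\mid -z).\end{aligned}\tag{4}$$

**(a)** Fix $z$ such that $m(z)>0$ and (4) holds for almost all $(u,v)$. For $v$ in a set of positive measure, the right side, normalized as a density in $u$, lies on the segment joining two fixed densities. The left side is symmetric about $u=-\rho v$.

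Suppose that $\rho\ne0$. Then the segment contains four densities with four different centers of symmetry. Call the outer two $k_0$ and $k_1$, and change the variable affinely so that their centers are 0 and 1. Their characteristic functions are $r_0(t)$ and $e^{it}r_1(t)$, where $r_0,r_1$ are real and continuous and equal one at zero. If $(1-w)k_0+wk_1$, with $0<w<1$, is symmetric about $s$, then

$$(1-w)r_0(t)\sin(st)=w\,r_1(t)\sin\{(1-s)t\}.$$

Dividing by $t$ and letting $t\to0$ gives $s=w$. Consequently,

$$\frac{r_1(t)}{r_0(t)}=\frac{(1-w)\sin(wt)}{w\sin\{(1-w)t\}}=1+\frac{1-2w}{6}t^2+O(t^4).$$

This determines $w$, although there are two inner densities. Hence $\rho=0$.

The function $g$ is locally integrable on $(0,\infty)$ because the base is integrable. For almost every $z$, equation (4) now shows that almost all translates $g(\cdot+h)$, $h>0$, restricted to $(c(z),\infty)$, lie in a space of dimension at most two. Their span is closed in the space of distributions. It therefore contains all translates with $h\ge0$, and hence $g$, $g'$ and $g''$.

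The linear relations among $g,g',g''$ on $(c,\infty)$ thus form a nonzero subspace of $\mathbb R^3$ for arbitrarily small $c$. These subspaces are nested, so one relation holds on all of $(0,\infty)$. It follows that $g$ agrees almost everywhere with a solution of a homogeneous linear differential equation of order at most two with constant coefficients. Nonnegativity excludes the oscillating solutions. Nonnegativity and integrability then leave $ae^{-\lambda t}$ with $a,\lambda>0$, and the functions in (2). From now on we use this continuous version of $g$.

**(b)** If $\pi$ is continuous, so is $f$. The $2\times2$ minors of $f(\cdot,\cdot,z)$ then vanish for every $z$, so $f(u,v,0)=a_1(u)a_2(v)$ for some functions $a_1,a_2$. When $p=2$, this holds almost everywhere by assumption. Summing over the four choices of signs gives

$$4g(u^2+v^2)=\{a_1(u)+a_1(-u)\}\{a_2(v)+a_2(-v)\}.$$

The translates of $g$ therefore span a space of dimension one, and $g$ is a single exponential.

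**(c)** Put $s=u^2$ and $t=v^2+c(z)$, both of which are even in $x$. For the two families in (2), $e^{\lambda(s+t)}g(s+t)$ equals, respectively,

$$a\{1-e^{-(\mu-\lambda)s}\}+e^{-(\mu-\lambda)s}\{a+be^{-(\mu-\lambda)t}\}\qquad\text{and}\qquad(a+bs)+bt.$$

Thus $g(s+t)=A_1(s)B_1(t)+A_2(s)B_2(t)$ with nonnegative factors. Set $\pi=A_1B_1/g$ on $\{x_3>0\}$, $\pi=A_2B_2/g$ on $\{x_3<0\}$, and $\pi=1/2$ otherwise. This is a skewing function, and $f$ factorizes in $(u,v)$ whenever $x_3\ne0$.

**(d)** When $\omega_{12}=0$, the Gaussian density is positive and factorizes in $(u,v)$, which proves sufficiency. Conversely, suppose that $(1,2)\notin E$. Then $\omega_{12}=0$ by part (a). For almost every $z$, both $\pi(u,v,z)$ and $1-\pi(u,v,z)=\pi(-u,-v,-z)$ factorize in $(u,v)$. Lemma 1 with $\eta=0$ and standard normal measures gives the conclusion. For continuous $\pi$, the set of $z$ at which the conclusion holds is closed, so it contains every $z$. ∎

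### 6.3 | Proof of Corollary 1

Suppose that the independence holds, and put $M=A\cup\{j,k\}$ and $m=p-|M|$. By Theorem 1(b) we may assume $m\ge1$. The vector $Y_M$ is again GSE, with generator proportional to

$$\tilde g(t)=\int_0^\infty g(t+r)\,r^{m/2-1}\,dr.$$

By Theorem 1(a), $\tilde g$ belongs to a space $\operatorname{span}(e^{-\lambda t},e^{-\mu t})$ or $\operatorname{span}(e^{-\lambda t},te^{-\lambda t})$. The map $g\mapsto\tilde g$ is a bijection of each such space and preserves single exponentials up to a factor. It is also injective on generators of integrable functions, since a spherical signed measure is determined by a one-dimensional margin. Hence $g$ belongs to the same space.

Dominated convergence now shows that the density of $Y_M$ is continuous. The proof of Theorem 1(b) used only this continuity. So $\tilde g$, and therefore $g$, is a single exponential, which is a contradiction. ∎

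### 6.4 | Proof of Theorem 2

**(a)** For a nonempty $S\subseteq V$, a box $B=\prod_{j\in S}[a_j,b_j]$, a point $y\in\mathbb R^{V\setminus S}$ and any function $F:[0,1]\to\mathbb R$, define the alternating sum

$$\Delta_BF(y)=\sum_{x\text{ a vertex of }B}\pm F\{\pi(x,y)\}.$$

Call $S$ *active* if this is nonzero for some $B$, $y$ and $F$. Nonempty subsets of active sets are active, and $\{j\}$ is active exactly when $j\in J$.

A pair $\{j,k\}$ is inactive exactly when every section $(x_j,x_k)\mapsto\pi(x)$ depends on at most one argument. One direction is immediate. For the other, the choice $F(t)=t$ shows that each section has the form $h_1(x_j)+h_2(x_k)$. The choice $F(t)=t^2$ then shows that $h_1$ or $h_2$ is constant.

Let $\mathcal F$ be the family of maximal active sets. Its union is $J$, and Theorem 1(d) gives (3). To show that its members intersect, we prove the following claim.

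*For $S\in\mathcal F$ and $w\in[0,1]$, there is $x^*\in\mathbb R^S$ such that $\pi(x^*,\cdot)$ is a constant different from $w$.*

Choose $B$ and $y_0$ for which the signed measure $\sum_x\pm\delta_{\pi(x,y_0)}$ is nonzero. Its total mass is zero, so it has an atom $v\ne w$. With $F=1_{\{v\}}$, we have $\Delta_BF(y_0)\neq0$. The alternating sum is additive under bisection of the box. Hence there are nested boxes $B_n$, shrinking to a point $x^*$, with $\Delta_{B_n}F(y_0)\neq0$.

By maximality of $S$, the value $\Delta_{B_n}F(y)$ does not change when one coordinate of $y$ changes, so it does not depend on $y$. For every $y$ and $n$, some vertex $x$ of $B_n$ therefore satisfies $\pi(x,y)=v$. Continuity gives $\pi(x^*,y)=v$, which proves the claim.

If $S,T\in\mathcal F$ were disjoint, we could choose $x_T$ forcing $\pi$ to equal some value $w$, and then $x_S$ forcing a different value. A point with both sets of coordinates gives a contradiction.

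**(b)** Let $\mathcal F=\{S_1,\dots,S_m\}$. Take a $C^\infty$ function $b:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ with $b(0)=1$, and set

$$\pi(x)=\frac12+\frac14\sum_{i=1}^m\Big\{\prod_{j\in S_i}b(x_j-i)-\prod_{j\in S_i}b(-x_j-i)\Big\}.$$

Any two of the $2m$ products share a coordinate and confine it to disjoint intervals. So $\pi$ is a skewing function with values in $[1/4,3/4]$. On the cube $(i-1/2,i+1/2)^p$ only one product survives. Hence $J=\bigcup_iS_i$, and every pair within $S_i$ is an edge.

Now suppose that no $S_i$ contains both $j$ and $k$. A product involving $x_j$ and a product involving $x_k$ then share a third coordinate, so at least one of them vanishes identically on any given section. By Theorem 1(d), such a pair is an edge only if $\omega_{jk}\ne0$.

**(c)** For distinct $j,k\in J$, the analytic function $(\partial_j\pi)(\partial_k\pi)$ is not identically zero. Some section therefore depends on both arguments, and Theorem 1(d) gives the result.

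**(d)** If $J$ is nonempty, take $S\in\mathcal F$ and put $s=|S|$. Every vertex of $J\setminus S$ lies in a clique that meets $S$, and each vertex of $S$ has at most $d-s+1$ neighbors outside $S$. Thus $|J|\le s(d-s+2)\le(d+2)^2/4$.

For the examples, put $m=d/2+2$ and index the variables by the two-element subsets of $\{1,\dots,m\}$. Let $S_i$ consist of the subsets containing $i$, and apply part (b) with $\Omega=I$. The graph has degree $2(m-2)=d$, and $|J|=\binom m2=(d+2)(d+4)/8$. Independent normal variables can be appended to increase $p$. ∎

### 6.5 | Proof of Theorem 3

At most $d^2+1$ vertices lie within distance two of a given vertex. After relabeling, vertices 1 and 2 are therefore nonadjacent and have disjoint neighborhoods $N_1$ and $N_2$. By Theorem 1(a), $\omega_{jk}=0$ for all nonadjacent pairs, and $g$ is Gaussian or exceptional. Thus (4) holds with $\rho=0$. Moreover, $l_i(z)$ and $q_i(\cdot\mid z)$ depend only on $z_{N_i}$.

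Suppose that $g$ is exceptional. Then $g>0$ on $(0,\infty)$, and $gg''-(g')^2$ equals $ab(\mu-\lambda)^2e^{-(\lambda+\mu)t}$ or $-b^2e^{-2\lambda t}$. So $\log g$ is strictly convex or strictly concave. Consequently,

$$g(s+t+c)\,g(s'+t'+c)-g(s+t'+c)\,g(s'+t+c)$$

has one strict sign for all $0<s<s'$, $0<t<t'$ and $c\ge0$. Let $\Gamma(z)$ be the covariance of $1(|u|\le1)$ and $1(|v|\le1)$ under the base, given $z$. Substitute $(s,t,s',t')=(u^2,v^2,u'^2,v'^2)$ in the display and integrate over $|u|,|v|\le1<|u'|,|v'|$. This shows that $\Gamma(z)$ has the same strict sign for every $z$.

On the other hand, put

$$\theta_i(z_{N_i})=\int_{-1}^1q_i(t\mid z)\,dt,\qquad w(z)=\frac{m(z)}{m(z)+m(-z)}.$$

Equation (4) expresses the conditional base law as a mixture of two product laws. For almost every $z$, it gives

$$\Gamma(z)=w(z)\{1-w(z)\}\,\{\theta_1(z_{N_1})-\theta_1(-z_{N_1})\}\,\{\theta_2(z_{N_2})-\theta_2(-z_{N_2})\}.$$

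Negating $z_{N_1}$ alone reverses the sign of the first difference and leaves the second unchanged. If $N_1$ is empty, the first difference is zero. In either case $\Gamma$ cannot have one strict sign almost everywhere, so the base is Gaussian.

The bound on $|J|$ is the case $\varepsilon=0$ of Theorem 4, whose proof does not use Theorem 3. ∎

### 6.6 | Proof of Theorem 4

Boundaries and distances refer to the graph on which $R$ is Markov. Expectations are under $\gamma$ unless stated otherwise.

#### 6.6.1 | The base is nearly Markov

Fix $A\subseteq V$, and put $Z=\partial A$ and $W=V\setminus\bar A$. Assume that $A$ and $W$ are nonempty. For a law $M$, define $\widehat M=M_{AZ}\otimes M_{W\mid Z}$, which makes the blocks $A$ and $W$ independent given $Z$. For any two laws,

$$\|\widehat M-\widehat{M'}\|\le\|M_{AZ}-M'_{AZ}\|+\int\|M_{W\mid z}-M'_{W\mid z}\|\,M_Z(dz)\le3\|M-M'\|.$$

Since $\widehat R=R$, we get $\|P-\widehat P\|\le4\|P-R\|\le8\varepsilon$. The same bound holds for the reflection of $P$, whose density with respect to $\gamma$ is $2(1-\pi)$. Writing $\ell=d\gamma/d\widehat\gamma$, we obtain

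$$\|\pi\ell-q_1\|_{L^1(\widehat\gamma)}+\|(1-\pi)\ell-q_2\|_{L^1(\widehat\gamma)}\le8\varepsilon, \tag{5}$$

where, for each value of $x_Z$, the functions $q_1,q_2\ge0$ factorize in $(x_A,x_W)$.

In particular, for some value of $x_Z$, the conditional law of $(X_A,X_W)$ under $\gamma$ is within $8\varepsilon$ of a sum of two product measures. These conditional laws are translates of one another. Lemma 2 therefore gives

$$\|\gamma-\widehat\gamma\|=\|\ell-1\|_{L^1(\widehat\gamma)}\le C\varepsilon^{1/9}. \tag{6}$$

#### 6.6.2 | A dichotomy at each boundary value

By (5) and (6), the sum of the $L^1(\widehat\gamma)$ norms of $\pi-q_1$ and $1-\pi-q_2$ is at most $C\varepsilon^{1/9}$. Define

$$\pi'_A=\mathbb E_{\widehat\gamma}(\pi\mid X_{\bar A}),\qquad \pi''_A=\mathbb E_{\widehat\gamma}(\pi\mid X_{-A}).$$

Let $U_A$ be the event, determined by $X_Z$, on which $\pi'_A$ is at least as close to $\pi$ as $\pi''_A$ is, in the conditional $L^1$ norm under $\widehat\gamma$. Apply Lemma 1 for each value of $x_Z$, average using Jensen's inequality, and return to $\gamma$ using (6). This gives

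$$\mathbb E\big\{1_{U_A}|\pi-\pi'_A|+1_{U_A^c}|\pi-\pi''_A|\big\}\le\eta:=C\varepsilon^{1/18}. \tag{7}$$

#### 6.6.3 | Two distant sets cannot both be influential

Define $\iota(A)=\inf_h\mathbb E|\pi-h|$, where $h$ ranges over $[0,1]$-valued functions of $x_{-A}$. We claim that

$$\bar A\cap\bar B=\emptyset\quad\Longrightarrow\quad\min\{\iota(A),\iota(B)\}\le\delta:=\eta+3(2\eta)^{1/(\kappa+2)}. \tag{8}$$

We may assume that the minimum equals $\eta+3\tau$ with $\tau>0$. Both sets are then nonempty, so (7) applies to each of them.

For any constant $m\in[0,1]$, the function $m1_{U_A}+\pi''_A1_{U_A^c}$ does not involve $x_A$. Hence (7) gives

$$\mathbb E\{1_{U_A}|\pi'_A-m|\}\ge3\tau.$$

The same argument for $B$ shows that $\gamma(U_B)\ge3\tau$. Take $m$ to be a median of $\pi'_B$ conditional on $U_B$.

The last display implies $\gamma(U_A\cap\{|\pi'_A-m|\ge\tau\})\ge2\tau$. One of the two signs of $\pi'_A-m$ accounts for at least half of this probability. Suppose that it is the positive sign; the other case is symmetric. Then the events

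$$F_1=U_A\cap\{\pi'_A\ge m+\tau\},\qquad F_2=U_B\cap\{\pi'_B\le m\}$$

both have probability at least $\tau$. They depend on the disjoint blocks $\bar A$ and $\bar B$, so Lemma 3(a) gives $\gamma(F_1\cap F_2)\ge\tau^{\kappa+1}$. Using (7) twice,

$$\tau^{\kappa+2}\le\mathbb E\{1_{U_A}1_{U_B}|\pi'_A-\pi'_B|\}\le2\eta.$$

This proves (8).

#### 6.6.4 | Construction of $K$

Color the vertices greedily with $d^2+1$ colors, so that distinct vertices within distance two receive different colors. Disjoint subsets $A,B$ of one color class then satisfy $\bar A\cap\bar B=\emptyset$.

If a color class has $\iota\le\delta$, keep it as one block. Otherwise, order its vertices, and let $v$ be the first vertex for which the initial segment ending at $v$ has $\iota>\delta$. The vertices before $v$ form a block with $\iota\le\delta$. By (8), so do the vertices after $v$. Put $v$ into $K$.

We obtain $|K|\le d^2+1$ and a partition of $V\setminus K$ into at most $2(d^2+1)$ blocks $A_i$. Since $|\pi-h|^2\le|\pi-h|$ for $[0,1]$-valued $h$, each block satisfies

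$$\mathbb E\operatorname{Var}(\pi\mid X_{-A_i})\le\iota(A_i)\le\delta.$$

Given $X_K$, the precision matrix of the other variables is a principal submatrix of $\Omega$, so its condition number is at most $\kappa$. Applying Lemma 3(b) conditionally on $X_K$ yields

$$d_{\rm TV}(P,P_K)^2=(\mathbb E|\pi-\pi_K|)^2\le\mathbb E\operatorname{Var}(\pi\mid X_K)\le2\kappa(d^2+1)\delta.$$

The stated bound follows from $\delta\le C\varepsilon^{1/\{18(\kappa+2)\}}$. Finally, the symmetry of $\gamma$ gives $\pi_K(x)+\pi_K(-x)=1$. ∎

### 6.7 | Proof of Theorem 5

**(a)** Each set in the definition of $T_{jk}$ is an orthant in at most $2d$ coordinates, possibly intersected with a halfspace in at most $d+1$ coordinates. Over all $j,k$, these sets are covered by at most $p^{3d+1}$ classes of VC dimension at most $Cd$.

For each class, $\mathbb E\sup|P_n-P|\le C(d/n)^{1/2}$ (Vershynin, 2018, Section 8.3). The bounded differences inequality and a union bound show that the supremum over all classes is at most $t_n/2$ with probability at least $1-\zeta$, provided $C_0$ is large enough. On this event $|\hat o_{jk}-o_{jk}|\le t_n$ for all pairs, which proves part (a).

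**(b), (c)** We first show that $T_{jk}(P)=0$ if and only if $H_{jk}$ holds. Let $N_j$ be the neighborhood of $j$. Under $H_{jk}$, the Markov property and absolute continuity force the regression coefficients to vanish outside $N_j$. The true standardized residual then gives $T_{jk}(P)=0$.

Conversely, suppose that $T_{jk}(P)=0$. Choose a minimizing sequence $e_m$ whose regressors lie in a fixed set $L\subseteq V\setminus\{j,k\}$ with $|L|\le d$. Then $e_m(Y)$ converges in law to $N(0,1)$. The coefficients of the affine functions $e_m$ are bounded. Otherwise, normalizing them and passing to a limit would give a nonzero affine function of $Y$ that vanishes almost surely.

A subsequence therefore converges to an affine function $e$ of $(y_j,y_L)$. The variable $e(Y)$ is standard normal, and it is independent of $Y_{L\cup N_j}$ because $|L\cup N_j|\le2d$. In particular, its coefficient on $y_j$ is nonzero. Hence $Y_j$ given $Y_{L\cup N_j}$ follows a normal linear regression on $Y_L$. By the Markov property this is also its law given $Y_{-j}$, so $H_{jk}$ holds.

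Each of $H_{jk}$ and $H_{kj}$ implies $(j,k)\notin E$, so $E\subseteq E^+$. Now let $(j,k)\notin E$. Then $\omega_{jk}=0$, and the base is Gaussian, by Theorem 1(b) in case (b) and by Theorem 3 in case (c).

If $j\notin J$, the full conditional of $Y_j$ is that of the base, so $H_{jk}$ holds. Likewise, $k\notin J$ implies $H_{kj}$. Thus every pair in $E^+\setminus E$ lies inside $J$. Together with Theorem 3, this proves part (c). For analytic $\pi$, the set $J$ is a clique by Theorem 2(c), which proves part (b). ∎

### 6.8 | Proof of Proposition 6

As in Shah and Peters (2020), we hide information in the fine structure of the conditioning variable. For an integer $M\ge2$, let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ function of period one that vanishes near the integers. Choose it to equal one outside a set of length $1/M$ in each period. For a sequence $s=(s_0,s_1,\dots)$ in $\{1,2\}$, define

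$$\pi_s(x)=\tfrac12+\tfrac14\,\chi(M|x_3|)\tanh(x_{s_l})\qquad\text{when } l\le M|x_3|<l+1.$$

Each $\pi_s$ is a $C^\infty$ skewing function, and it satisfies the null hypothesis by Theorem 1(d). Under every $\pi_s$, and under $\pi^*$, the variable $Y_3$ is standard normal.

Draw the $s_l$ independently and uniformly. Consider the event that the $n$ observed values of $M|Y_3|$ have different integer parts and all lie in $\{\chi=1\}$. Its probability tends to one as $M\to\infty$. On this event, the joint density of the sample, averaged over $s$, equals its joint density under $\pi^*$. The mixture of null laws therefore converges in total variation to the law of the sample under $\pi^*$, so the power there is at most $\zeta$. ∎
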